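\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm,xspace}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\CE}{\textbf{CE}\xspace}
\newcommand{\AN}{\textbf{AN}\xspace}
\newcommand{\OA}{\textbf{OA}\xspace}
\newcommand{\ST}{\textbf{ST}\xspace}
\newcommand{\ADD}{\textbf{ADD}\xspace}
\newcommand{\GN}{\textbf{GN}\xspace}
\newcommand{\SP}{\textbf{SP}\xspace}
\newcommand{\TC}{\textbf{TC}\xspace}

\begin{document}
\title{Which anonymous ways of aggregating outside options\\ guarantee stable coalition structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
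\maketitle

\begin{abstract}
We study component-efficient, anonymous allocation rules whose payoffs in a component are an arbitrary function of its subgame and of the total dividends that each group of its members generates with each number of outsiders. On the domain of all TU games with a variable population, we characterize the rules in this class that always admit a stable coalition structure. No additivity, continuity, or monotonicity is assumed. Call a coalition viable if no proper subcoalition weakly prefers to leave it. A rule guarantees stability if and only if it divides the worth of every viable coalition parametrically, according to individual types in which within-component contributions and outside options enter only through their sum. Hence, a stable rule in this class that ignores outside options must, in viable coalitions, ignore all contributions except stand-alone worths. If it ignores options involving more than a fixed number of outsiders, it can extend neither the Shapley value nor the nucleolus. For the additive rules in the class, stability is equivalent to Splitting.
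\end{abstract}

\noindent Keywords: allocation rule; coalition structure; outside option; parametric rule; stability\\
\noindent JEL Classification: C71

\section{Introduction}\label{SEC_INTRO}

Consider four players with
\[
v(\{1,2\})=12,\qquad v(\{1,2,3\})=18,\qquad v(\{1,4\})=14,\qquad v(\{3,4\})=8,
\]
and let every other coalition be worthless. Suppose that each component divides its worth by the Shapley value of its own subgame, as proposed by Aumann and Dr\`eze (1974). Pairs then split equally, and $\{1,2,3\}$ pays $(8,8,2)$. No coalition structure is stable. If $\{1,2,3\}$ forms, players 3 and 4 leave together. If $\{1,4\}$ forms, players 1, 2, and 3 do so. If neither forms and nobody prefers to be alone, players 1 and 4 do so. The nucleolus, which pays $(7.5,7.5,3)$, fails for the same reason.

Two remedies are known. One is equal division, which disregards the fact that players 1 and 2 produce 12 without player 3. The other is the $\chi$-value of Casajus (2009), which rewards this contribution and also takes account of the \textit{outside options} that players 1 and 3 have with player 4. Both admit a stable coalition structure in every game. Taking account of outside options is not sufficient by itself: Tuti\'c (2010) showed that the value of Wiese (2007), like the Aumann-Dr\`eze value (AD-value), may admit none. Variants of the $\chi$-value were proposed by Casajus and Tuti\'c (2013) and, for monotonic games, by Casajus and La Mura (2024). Abe (2021) related Splitting, the main axiom behind the $\chi$-value, to hedonic coalition formation.

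Abe (2026) decomposed the $\chi$-value into a reward for within-component contributions and an adjustment for outside option claims. He placed it between the AD-value, which makes no adjustment, and a new $\alpha$-value, which makes a larger one. This decomposition suggests choosing the two parts separately. We ask which choices are compatible with stability. In particular, can a stable rule reward contributions without rewarding outside options?

We answer these questions for the rules, defined on all games with a variable population, that satisfy Component Efficiency, Anonymity, and \textit{Outsider Aggregation}. The last axiom lets the payoffs in a component depend in any way on its subgame and on the total dividends that its members generate with outsiders. It holds for the AD-, Wiese, $\chi$-, and $\alpha$-values, for every solution applied to subgames, and for every function of the subgame and Abe's standard claims. Our conclusions concern \textit{viable} coalitions, those that no proper subcoalition weakly prefers to leave. Apart from ties, only these occur in stable coalition structures.

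Theorem \ref{THM_MAIN} gives a necessary and sufficient condition for such a rule to guarantee stability. Each player has a type, which is the sum of her within-component contributions and her outside options. The rule must pay every viable coalition according to a scale of payments by type, and no two scales may cross. Thus, the two parts of the decomposition are perfect substitutes. It follows that a stable rule in our class that disregards outside options also disregards, in viable coalitions, all contributions except stand-alone worths. More generally, rewarding the dividends of coalitions of size $k+1$ within a larger viable component requires attention to options with at least $k$ outsiders. Within the additive part of our class, Splitting is necessary as well as sufficient for stability.

The closest results concern rules that divide a coalition's worth without reference to the worth of any other coalition. Pycia (2012) characterized the stable ones by Nash bargaining, assuming that each share is continuous, strictly increasing, and unbounded in that worth. Gallo and Inarra (2018) showed that the parametric rationing rules of Young (1987) guarantee stability when claims are exogenous. Alcalde-Unzu et al.\ (2024) dispensed with regularity assumptions and showed that a solidarity axiom is equivalent to non-circularity of the induced preferences. They also showed that it is not necessary for stability. None of these results covers rules that respond to the worths of subcoalitions or to outside options. Our theorem does, and it derives the relevant individual characteristics from stability. On the other hand, it uses anonymity and a variable population, which Pycia (2012) and Alcalde-Unzu et al.\ (2024) do not need.

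Sufficiency in our theorem follows from the familiar top-coalition argument (Farrell and Scotchmer, 1988; Banerjee et al., 2001). For necessity we build an odd ring of coalitions, as in the roommate example of Gale and Shapley (1962) and in Pycia (2012). The new difficulty is that the coalitions added to build a ring are themselves outside options, so they alter the payoffs on which the ring relies. We cancel these effects exactly, using additional players who supply outside options but never join the original players in a stable coalition structure.

Section \ref{SEC_PREL} sets up the model. Section \ref{SEC_TYPES} introduces Outsider Aggregation and types. Section \ref{SEC_CHAR} states the characterization and its consequences, and Section \ref{SEC_CONC} concludes. Sections \ref{SEC_PROOFS} and \ref{SEC_INDEP} contain the proofs and the independence of the axioms.

\section{Preliminaries}\label{SEC_PREL}

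\subsection{Games with coalition structures}

Players are drawn from a countably infinite universe $\mU$. Coalitions are finite and nonempty. A \textit{game} $(N,v)$ consists of a coalition $N\subseteq\mU$ and a function $v:2^N\to\mR$ with $v(\emptyset)=0$. Its subgame on $C\subseteq N$ is $(C,v|_C)$. A \textit{coalition structure} is a partition $\mP$ of $N$ into \textit{components}, and $\mP(i)$ is the component of player $i$. A \textit{CS-value} $f$ assigns a vector $f(N,v,\mP)\in\mR^N$ to every such triple.

Let $u_T(S)=1$ if $T\subseteq S$ and $u_T(S)=0$ otherwise. The \textit{Harsanyi dividends} $\lambda^v_T$ are the unique numbers with $v=\sum_{\emptyset\neq T\subseteq N}\lambda_T^vu_T$. The Shapley value is $\Sh_i(N,v)=\sum_{T\ni i}\lambda^v_T/|T|$. Writing $C=\mP(i)$, the AD-value and the \textit{standard outside option claim} of Abe (2026) are
\[
\AD_i(N,v,\mP)=\Sh_i(C,v|_C),\qquad \omega^*_i(N,v,\mP)=\Sh_i(N,v)-\AD_i(N,v,\mP).
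\]
With the arguments omitted, the $\chi$-value and the $\alpha$-value are
\[
\chi_i=\AD_i+\omega_i^*-\frac1{|C|}\sum_{j\in C}\omega_j^*,\qquad
\alpha_i=\AD_i+|C|\,\omega_i^*-\sum_{j\in C}\omega_j^*.
\]

Each axiom below is required for all games and coalition structures. Only the first two are used in the main theorem.
\begin{itemize}
\item[] \textbf{Component Efficiency (\CE).} $\sum_{i\in C}f_i(N,v,\mP)=v(C)$ for every $C\in\mP$.
\item[] \textbf{Anonymity (\AN).} $f_{\sigma(i)}(\sigma N,\sigma v,\sigma\mP)=f_i(N,v,\mP)$ for every injection $\sigma:N\to\mU$ and $i\in N$, where $(\sigma v)(\sigma S)=v(S)$.
\item[] \textbf{Translation Covariance (\TC).} $f(N,v+\sum_{i\in N}a_iu_{\{i\}},\mP)=f(N,v,\mP)+a$ for every $a\in\mR^N$.
\item[] \textbf{Additivity (\ADD).} $f(N,v+w,\mP)=f(N,v,\mP)+f(N,w,\mP)$.
\item[] \textbf{Grand Coalition Null Player (\GN).} $f_i(N,v,\{N\})=0$ if $i$ is a null player, that is, if $\lambda_T^v=0$ for all $T\ni i$.
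\item[] \textbf{Splitting (\SP).} If $\mP$ refines $\mP'$, then $f_i(N,v,\mP)-f_i(N,v,\mP')$ is constant on each component of $\mP$.
\end{itemize}

\subsection{Stable coalition structures}

A CS-value is \textit{component independent} if $f_i(N,v,\mP)$ depends on $\mP$ only through $\mP(i)$. All values in this paper have this property. We write $f^C_i(N,v)$ for the payoff of $i\in C$ when $C$ is a component. A coalition $S\subseteq N$ \textit{blocks} $\mP$ if $f_i^S(N,v)>f_i^{\mP(i)}(N,v)$ for all $i\in S$. A coalition structure is \textit{stable} if no coalition blocks it.
\begin{itemize}
\item[] \textbf{Stability (\ST).} Every game has a coalition structure that is stable under $f$.
\end{itemize}

A coalition $C$ is \textit{viable} in $(N,v)$ if every coalition $S\subsetneq C$ has a member $i$ with $f_i^S(N,v)<f^C_i(N,v)$. Singletons are viable. Under \CE, a sufficient condition is that the division lies strictly inside the core of the subgame:
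\begin{equation}\label{EQ_CORE}
\sum_{i\in S}f_i^C(N,v)>v(S)\quad\text{for all }\emptyset\neq S\subsetneq C.
\end{equation}

Viable coalitions are the ones that matter for stability. An inclusion-minimal blocking coalition is viable, because a subcoalition that pays all its members weakly more would also block. A component of a stable coalition structure is viable unless some member receives exactly the same payoff in a proper subcoalition. Stability cannot restrict the division in all coalitions. For example, a coalition worth less than the sum of its members' stand-alone worths never forms, however it divides its worth.

\section{Measuring contributions and outside options}\label{SEC_TYPES}

\subsection{Aggregation over outsiders}

Let $\mR[q]$ be the set of real polynomials in $q$. For $\emptyset\neq R\subseteq C\subseteq N$, define
\[
g^v_{C,R}(q)=\sum_{K\subseteq N\setminus C}\lambda^v_{R\cup K}\,q^{|K|}.
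\]
The constant terms of these polynomials describe the subgame $v|_C$. For $m\geq1$, the coefficient of $q^m$ is the total dividend that $R$ generates together with groups of $m$ outsiders. The next axiom says that only these totals matter, and not which outsiders supply them.
\begin{itemize}
\item[] \textbf{Outsider Aggregation (\OA).} Let $C$ be a component in both $(N,v,\mP)$ and $(N',v',\mP')$. If $g^v_{C,R}=g^{v'}_{C,R}$ for all $\emptyset\neq R\subseteq C$, then $f_i(N,v,\mP)=f_i(N',v',\mP')$ for all $i\in C$.
\end{itemize}
\OA implies component independence. It places no restriction on how the totals are used.

Two subclasses are of particular interest. A CS-value is \textit{claim-based} if the payoffs in a component $C$ are a function of $(C,v|_C)$ and $(\omega^*_j)_{j\in C}$. It has \textit{depth $k$}, where $k\geq 0$, if they are a function of $C$ and the coefficients of degree at most $k$ of the polynomials $g^v_{C,R}$. A value of depth $k$ satisfies \OA and disregards options that involve more than $k$ outsiders. The values of depth $0$ are exactly those that apply some solution to the subgame of each component.

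\begin{proposition}\label{PROP_SCOPE}
A CS-value satisfies \OA in each of the following cases.
\begin{itemize}
\item[i.] It is claim-based.
\item[ii.] It satisfies \CE, \AN, and \ADD, it is component independent, and removing a null player outside a component never changes the payoffs in that component.
\end{itemize}
\end{proposition}

The AD-, $\chi$-, and $\alpha$-values fall under both cases. The Wiese value $W$ falls under the second: it is linear and anonymous, and its payoffs in a component $C$ for the game $u_T$ depend only on $C$ and $T$ (Wiese, 2007).

\subsection{Types and profiles}

For a coalition $R\subseteq N$, define
\[
p^v_R(q)=\sum_{R\subseteq T\subseteq N}\lambda^v_T\,q^{|T|-|R|}.
\]
These polynomials are the partial derivatives of the multilinear extension of Owen (1972), evaluated on the diagonal. We call $p_i^v:=p^v_{\{i\}}$ the \textit{type} of player $i$. For $q\in[0,1]$, it is her expected marginal contribution when each other player is present independently with probability $q$. In particular, $p_i^v(0)=v(\{i\})$ and $\int_0^1p_i^v=\Sh_i(N,v)$. If $C=\mP(i)$, then
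\begin{equation}\label{EQ_SPLIT}
p_i^v(q)=\underbrace{\sum_{T\ni i,\ T\subseteq C}\lambda_T^v\,q^{|T|-1}}_{\text{within-component contributions}}+\ \underbrace{\sum_{T\ni i,\ T\not\subseteq C}\lambda_T^v\,q^{|T|-1}}_{\text{outside options}}.
\end{equation}
The two parts integrate over $[0,1]$ to $\AD_i$ and $\omega^*_i$, so (\ref{EQ_SPLIT}) refines the decomposition of Abe (2026).

A \textit{profile} on a coalition $C$ is an arbitrary family $\pi=(\pi_R)_{\emptyset\neq R\subseteq C}$ of real polynomials. The profile of $C$ in $(N,v)$ is $(p^v_R)_{\emptyset\neq R\subseteq C}$. Grouping dividends by their intersection with $C$ gives
\begin{equation}\label{EQ_TRI}
p_R^v(q)=\sum_{R\subseteq T\subseteq C}q^{|T|-|R|}\,g^v_{C,T}(q)\qquad(\emptyset\neq R\subseteq C).
\end{equation}
For any left-hand sides, this system has a unique polynomial solution $(g_{C,R})_R$, found by downward induction on $|R|$. The same holds modulo $q^{k+1}$. Thus, \OA says that the payoffs in $C$ depend only on the profile of $C$. Depth $k$ says that they depend only on this profile modulo $q^{k+1}$.

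The next result is our main tool. Every profile arises from outside options that are never exercised.

\begin{proposition}\label{PROP_REAL}
For every profile $\pi$ on a coalition $M$, there is a game $(N,v)$ with $N\supseteq M$ such that:
\begin{itemize}
\item[i.] The profile of $M$ in $(N,v)$ is $\pi$.
\item[ii.] Under every component independent CS-value satisfying \CE and \AN, the set $M$ is a union of components in every stable coalition structure of $(N,v)$.
\end{itemize}
\end{proposition}

\section{Stable CS-values and outside options}\label{SEC_CHAR}

\subsection{Characterization of stable CS-values}

A \textit{pay scale} is a function $h:\mR[q]\to[-\infty,\infty]$, which names a payment for each type. A \textit{ladder} is a set $H$ of pay scales such that any $h,h'\in H$ satisfy $h\leq h'$ or $h'\leq h$ pointwise. A CS-value $f$ \textit{follows} $H$ if, for every game $(N,v)$ and every viable $C\subseteq N$, some $h\in H$ satisfies
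\[
f_i^C(N,v)=h(p_i^v)\quad\text{for all }i\in C.
\]
One ladder must serve all games and all coalitions. This is an ordinal version of the parametric rules of Young (1987), with types in place of claims. For example, equal division, equal surplus division, and the $\chi$-value follow the ladders given, for $t\in\mR$, by
\[
h_t(p)=t,\qquad h_t(p)=p(0)+t,\qquad h_t(p)=\int_0^1p+t.
\]

\begin{thm}\label{THM_MAIN}
Let a CS-value $f$ satisfy \CE, \AN, and \OA. Then $f$ satisfies \ST if and only if it follows a ladder.
\end{thm}

\OA allows the division in $C$ to depend on $2^{|C|}-1$ polynomials. In a viable coalition, stability leaves only the members' types and the amount to be divided.

\begin{proposition}\label{PROP_SUBST}
Let $f$ satisfy \CE, \AN, \OA, and \ST, and let $C$ be viable in both $(N,v)$ and $(N',v')$. If $v(C)=v'(C)$ and $p_i^v=p_i^{v'}$ for all $i\in C$, then $f^C(N,v)=f^C(N',v')$.
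\end{proposition}

In this sense, the two parts of (\ref{EQ_SPLIT}) are perfect substitutes. As long as the component remains viable and keeps its worth, replacing within-component contributions by equal outside options changes no member's payoff.

\begin{remark}
Exogenous asymmetries, such as bargaining weights, can be included. Give each player a label, let each label be carried by infinitely many players, and require \AN only for label-preserving injections. Theorem \ref{THM_MAIN} then holds with pay scales defined on pairs of a label and a polynomial. The proof is the same, provided that the added players in Proposition \ref{PROP_REAL} share one label and that equality of types is understood to include the label.
\end{remark}

\subsection{How outside option claims must be incorporated}

Abe (2026) asked whether the standard claims can be aggregated in ways other than that of the $\chi$-value. The following result describes all component-efficient and anonymous ways that preserve stability.

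\begin{proposition}\label{PROP_CLAIM}
Let $f$ be claim-based and satisfy \CE and \AN.
\begin{itemize}
\item[i.] $f$ satisfies \ST if and only if it follows a ladder whose scales depend on $p_i^v$ only through $v(\{i\})$ and the sum $\AD_i+\omega_i^*$.
\item[ii.] Suppose that $f$ satisfies \ST and that $f(N,v,\{N\})=\Sh(N,v)$ for all games. Let $C\in\mP$ be viable in $(N,v)$, with $\Sh_i(N,v)>v(\{i\})$ for all $i\in C$. Then there are numbers $\theta_i\geq0$ with $\sum_{i\in C}\theta_i=1$, which may depend on the game and on $C$, such that
\[
f_i(N,v,\mP)=\AD_i+\omega_i^*-\theta_i\sum_{j\in C}\omega_j^*\quad\text{for all }i\in C.
\]
\end{itemize}
\end{proposition}

Under the conditions of part ii, each member is credited with her own claim exactly once, and the members share the total bill. The $\chi$-value shares it equally.

\subsection{How far outside options must be incorporated}

We next consider values that disregard some or all outside options. For $k\geq0$, define
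\[
\varphi^k_i(N,v)=\sum_{T\ni i,\ |T|\leq k+1}\frac{\lambda^v_T}{|T|},\qquad
\chi^k_i=\varphi_i^k+\frac{1}{|C|}\Big(v(C)-\sum_{j\in C}\varphi^k_j\Big),\quad C=\mP(i).
\]
The value $\chi^0$ is equal surplus division within components.

\begin{proposition}\label{PROP_DEPTH}
Let $f$ have depth $k$ and satisfy \CE and \AN.
\begin{itemize}
\item[i.] $f$ satisfies \ST if and only if it follows a ladder whose scales depend on $p_i^v$ only through the totals $\sum_{T\ni i,\,|T|=t}\lambda_T^v$ for $t=1,\dots,k+1$.
\item[ii.] If $k=0$ and $f$ satisfies \TC, then $f$ satisfies \ST if and only if it coincides with equal surplus division in every viable coalition.
\item[iii.] If $f$ satisfies \ST, then $f(N,v,\{N\})$ is neither the Shapley value nor the nucleolus of the convex game
\[
v=n\,u_{N\setminus\{1\}}+u_{N\setminus\{2\}},\qquad N=\{1,\dots,n\},\quad n=k+3.
\]
\end{itemize}
\end{proposition}

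The case $k=0$ explains the example in the introduction. Suppose that an efficient and anonymous solution, applied to subgames, guarantees stability. Then it divides the worth of a viable coalition using only that worth and the stand-alone worths. No choice of functional form avoids this conclusion.

The bound in part iii is sharp. The value $\chi^k$ has depth $k$, satisfies \CE and \AN, and satisfies \ST by part i. It coincides with $\chi$ on all games whose dividends vanish for coalitions with more than $k+1$ members. On those games it therefore gives the Shapley value in the grand coalition. The game in part iii has nonzero dividends only for coalitions with $k+2$ members.

\subsection{Additive CS-values}

Casajus (2009) imposed Splitting as a fairness requirement and derived stability for the resulting value. Theorem \ref{THM_MAIN} provides a converse.

\begin{proposition}\label{PROP_ADD}
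Let $f$ satisfy \CE, \AN, \OA, and \ADD. The following statements are equivalent.
\begin{itemize}
\item[a.] $f$ satisfies \ST.
\item[b.] There is an additive function $\ell:\mR[q]\to\mR$ such that, for all games and all $i\in C\subseteq N$,
\[
f_i^C(N,v)=\ell(p_i^v)+\frac1{|C|}\Big(v(C)-\sum_{j\in C}\ell(p_j^v)\Big).
\]
\item[c.] $f$ satisfies \SP.
\end{itemize}
Moreover, $f$ satisfies \ST and \GN if and only if $f=\chi$.
\end{proposition}

Here the formula holds in all coalitions, viable or not. As an application, take $u_{\{1,3\}}$ on $N=\{1,2,3\}$. Under AD, $W$, and $\alpha$, player 1 receives $1/2$ more than player 2 in the grand coalition. In the component $\{1,2\}$, the differences are $0$, $1/3$, and $1$. All three values therefore violate \SP and hence \ST. For AD and $W$, the failure of \ST is due to Tuti\'c (2010).

\section{Conclusion}\label{SEC_CONC}

For CS-values satisfying \CE, \AN, and \OA on the domain of all games, we have obtained three conclusions.
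\begin{enumerate}
\item Stability is equivalent to following a ladder. In viable coalitions, a stable value treats within-component contributions and outside options as perfect substitutes.
\item A stable value can reward contributions in viable coalitions only as far as it incorporates outside options. No stable value of finite depth extends the Shapley value or the nucleolus.
\item Under Additivity, stability is equivalent to Splitting.
\end{enumerate}
Table \ref{TABLE} compares the values discussed above. An entry is $+$ if the property holds and $-$ if it fails. The entries $\oplus$ mark the characterization in Proposition \ref{PROP_ADD}.

\begin{table}[htbp]
\centering
\caption{Properties of CS-values}\label{TABLE}
\begin{tabular}{ccccccccc}
 & \CE & \AN & \OA & \ADD & \GN & \ST & \SP & finite depth\\
\hline
$\chi$ & $\oplus$ & $\oplus$ & $\oplus$ & $\oplus$ & $\oplus$ & $\oplus$ & $+$ & $-$\\
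$\chi^k$ & $+$ & $+$ & $+$ & $+$ & $-$ & $+$ & $+$ & $+$\\
AD & $+$ & $+$ & $+$ & $+$ & $+$ & $-$ & $-$ & $+$\\
$W$ & $+$ & $+$ & $+$ & $+$ & $+$ & $-$ & $-$ & $-$\\
$\alpha$ & $+$ & $+$ & $+$ & $+$ & $+$ & $-$ & $-$ & $-$\\
\hline
\end{tabular}
\end{table}

Two questions are not settled here. Our necessity proof uses games that are not superadditive, so it does not identify the values that guarantee stability on superadditive games alone. It also does not cover values that violate \OA, such as those that respond only to a player's best outside offer.

\section{Proofs}\label{SEC_PROOFS}

\subsection*{Proof of Proposition \ref{PROP_SCOPE}}
\begin{proof}
(i) The polynomials $g^v_{C,R}$ determine $v|_C$ through their constant terms. By (\ref{EQ_TRI}), they also determine $p_j^v$ for $j\in C$, and hence $\omega_j^*=\int_0^1p_j^v-\Sh_j(C,v|_C)$.

(ii) Fix $C$. By \ADD, $f^C(N,v)=\sum_Tf^C(N,\lambda_T^vu_T)$. Removing the null players outside $C$ gives $f^C(N,\lambda u_T)=f^C(C\cup T,\lambda u_T)$. If $T\cap C=\emptyset$, this vector is zero by \AN and \CE. Otherwise, by \AN, it depends only on $R=T\cap C$, $m=|T\setminus C|$, and $\lambda$. Denote it by $F_{R,m}(\lambda)$. Each $F_{R,m}$ is additive, so
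\[
f^C(N,v)=\sum_{\emptyset\neq R\subseteq C}\ \sum_{m\geq0}F_{R,m}\Big(\sum_{K\subseteq N\setminus C,\ |K|=m}\lambda^v_{R\cup K}\Big).
\]
The argument of $F_{R,m}$ is the coefficient of $q^m$ in $g^v_{C,R}$.
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_REAL}}
\begin{proof}
Solve (\ref{EQ_TRI}) with $C=M$ and left-hand sides $\pi_R$. Write the solution as $g_R(q)=\sum_m g_{R,m}q^m$. Choose $d\geq2$ such that no $g_R$ has degree above $2d$. Let $Z$ be a set of $2d$ players outside $M$, and put $N=M\cup Z$. Define a game $v_0$ on $N$ by the dividends
\[
\lambda^{v_0}_{R\cup K}=g_{R,|K|}\Big/\binom{2d}{|K|}\qquad(\emptyset\neq R\subseteq M,\ K\subseteq Z),
\]
with zero dividends for the subsets of $Z$. Then $g^{v_0}_{M,R}=g_R$, so the profile of $M$ in $v_0$ is $\pi$. The game $v_0$ vanishes on subsets of $Z$ and is invariant under permutations of $Z$.

Partition $Z$ into $d$ pairs, called \textit{couples}. There are $d(2d-2)$ other pairs in $Z$. For a pair $K\subseteq Z$, let $e_K$ be the game on $N$ with $e_K(K)=1$ and $e_K(S)=0$ for $S\neq K$. Put $B=\max_S|v_0(S)|$, choose $L>2|N|B$, and define
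\[
v=v_0+L\Big(\sum_{\text{couples }K}e_K-\frac1{2d-2}\sum_{\text{other pairs }K\subseteq Z}e_K\Big).
\]

(i) Let $\emptyset\neq R\subseteq M$. Any pair in $Z$ is mapped to any other by a permutation of $Z$, which fixes $R$. Hence, $p_R^{e_K}$ is the same for all pairs $K\subseteq Z$. The coefficients of the games $e_K$ sum to zero, and $p_R$ is linear in the game. Therefore, $p_R^v=p_R^{v_0}=\pi_R$.

(ii) A couple is worth $L$, and exchanging its members preserves $v$. By \CE and \AN, it pays $L/2$ to each member. Every other coalition is worth at most $B$. Let $\mP$ be stable. Since no singleton blocks, each player $j$ receives at least $v(\{j\})\geq-B$. By \CE, a member of a component that is not a couple then receives at most $|N|B<L/2$. If some couple were not a component, both of its members would be in such components, and it would block. Thus, every couple is a component, and the remaining components partition $M$.
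\end{proof}

\subsection*{Proof of Theorem \ref{THM_MAIN}}
\begin{proof}
\textit{Sufficiency.} Let $f$ follow a ladder, and fix a game. Choose a scale for each viable coalition, and rank these coalitions by their scales. This gives a complete and transitive relation $\succeq$ on the viable coalitions such that
\begin{equation}\label{EQ_RANK}
C\succeq S\ \text{ and }\ i\in C\cap S\quad\Longrightarrow\quad f_i^C(N,v)\geq f_i^S(N,v).
\end{equation}
Choose a highest-ranked viable coalition, then a highest-ranked viable coalition among the remaining players, and so on. Since singletons are viable, this yields a partition $\mP$. Suppose that $\mP$ is blocked. An inclusion-minimal blocking coalition $S$ is viable. Let $C$ be the first chosen component that meets $S$. All members of $S$ were available when $C$ was chosen, so $C\succeq S$. By (\ref{EQ_RANK}), the players in $C\cap S$ do not gain in $S$, a contradiction.

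\medskip
\textit{Necessity.} Let $f$ satisfy \ST.

\medskip
\textit{Step 1: Reduction to profiles.} Let $\pi$ be a profile on $C$. Write $\pi_i=\pi_{\{i\}}$ for the type of $i$, and $\pi|_S$ for the restriction of $\pi$ to the subsets of $S$. Define the \textit{worth} of $S\subseteq C$ by $w^\pi(S)=\sum_{\emptyset\neq R\subseteq S}\pi_R(0)$.

By Proposition \ref{PROP_REAL}(i), $\pi$ is the profile of $C$ in some game $(N,v)$. Put $x(\pi)=f^C(N,v)$. By \OA and (\ref{EQ_TRI}), this vector does not depend on the choice of the game. In any such game, each coalition $S\subseteq C$ has profile $\pi|_S$ and worth $w^\pi(S)$, and it pays $x(\pi|_S)$. By \CE, these payoffs sum to $w^\pi(S)$. By \AN, $x$ commutes with renaming the players. In particular,
\begin{equation}\label{EQ_PAIR}
\text{a pair whose members have the same type divides its worth equally.}
\end{equation}

Viability, blocking, and stability are defined for profiles through the payoffs $x(\pi|_S)$. We call a profile on $C$ viable if $C$ is viable in it. Every profile $\pi$ on a coalition $M$ has a stable partition of $M$. Indeed, the game in Proposition \ref{PROP_REAL} has a stable coalition structure by \ST. By part ii of that proposition, this structure contains a partition of $M$, and no subset of $M$ blocks it.

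\medskip
\textit{Step 2: A relation on viable profiles.} Let $V$ be the set of all viable profiles on all coalitions. For $\pi,\pi'\in V$, write $\pi\to\pi'$ if there are a player $b$ of $\pi$ and a player $a$ of $\pi'$ with
\[
\pi_b=\pi'_a\quad\text{and}\quad x_b(\pi)<x_a(\pi').
\]
We claim that $\to$ has no cycle, not even one of length one.

Suppose otherwise, and let $\pi^1\to\dots\to\pi^m\to\pi^1$ be a shortest cycle, where $m\geq1$ and $\pi^l$ is a profile on $C_l$. Read the index $l$ modulo $m$. Let $b_l\in C_l$ and $a_{l+1}\in C_{l+1}$ witness $\pi^l\to\pi^{l+1}$. We have $a_l\neq b_l$. For $m=1$, this is because their payoffs differ. For $m\geq2$, the equality $a_l=b_l$ would give $\pi^{l-1}\to\pi^{l+1}$ and a shorter cycle. In particular, $|C_l|\geq2$.

After renaming players, we may assume that $C_1,\dots,C_m$ are disjoint. Let $A$ be their union, and put $y_i=x_i(\pi^l)$ for $i\in C_l$. By the definition of $\to$ and by viability, there is $\varepsilon>0$ such that, for every $l$,
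\begin{gather}
y_{b_l}<y_{a_{l+1}}-3\varepsilon,\label{EQ_GAP}\\
\text{every coalition $S\subsetneq C_l$ has a member $i$ with }x_i(\pi^l|_S)<y_i-3\varepsilon.\label{EQ_SUB}
\end{gather}
For singletons, (\ref{EQ_SUB}) reads
\begin{equation}\label{EQ_IR}
\pi^l_i(0)<y_i-3\varepsilon\quad\text{for all }i\in C_l.
\end{equation}

\medskip
\textit{Step 3: Construction of a ring.} Add a new player $i^*$ for each $i\in A$, and one further player $c$. Let $M$ be the resulting set. Call $\{i,i^*\}$ the \textit{private pair} of $i$. Define the \textit{ring coalitions} by
\begin{gather*}
D_{2l-1}=C_l\quad(1\leq l\leq m),\qquad D_{2l}=\{b_l,a_{l+1}\}\quad(1\leq l<m),\\
D_{2m}=\{b_m,c\},\qquad D_{2m+1}=\{c,a_1\}.
\end{gather*}
Read their indices modulo $2m+1$. Since $a_l\neq b_l$, consecutive ring coalitions share exactly one player, and any other two are disjoint.

We now define a profile $\pi$ on $M$. Put $\pi|_{C_l}=\pi^l$, $\pi_{i^*}=\pi_i$, and $\pi_c=\pi_{a_1}$. It remains to define $\pi_S$ when $|S|\geq2$ and $S$ is contained in no $C_l$. Choose these polynomials to be constants, in order of increasing $|S|$, so that
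\[
w^\pi(S)=\begin{cases}
2(y_i-3\varepsilon)&\text{if }S=\{i,i^*\},\\
2(y_{a_{l+1}}-2\varepsilon)&\text{if }S=D_{2l},\ 1\leq l\leq m,\\
2(y_{a_1}-\varepsilon)&\text{if }S=D_{2m+1},\\
\sum_{j\in S}\pi_j(0)-1&\text{otherwise.}
\end{cases}
\]
Call the coalitions in the last case \textit{wasteful}. Each $C_l$ pays $y_i$ to its member $i$. Each pair in the first three cases consists of two players of the same type, so it divides equally by (\ref{EQ_PAIR}). The construction has two properties.
\begin{itemize}
\item[(R1)] The common member of $D_r$ and $D_{r+1}$ receives strictly more in $D_{r+1}$ than in $D_r$.
\item[(R2)] Each $i\in A$ receives strictly more in every ring coalition containing her than in her private pair. Player $c$ receives strictly more in both of her ring coalitions than alone.
\end{itemize}
For $b_l$, (R1) follows from (\ref{EQ_GAP}). Player $c$ moves from $y_{a_1}-2\varepsilon$ to $y_{a_1}-\varepsilon$, and player $a_l$ moves from at most $y_{a_l}-\varepsilon$ to $y_{a_l}$. For (R2), each $i\in A$ receives at least $y_i-2\varepsilon$ in her ring coalitions and $y_i-3\varepsilon$ in her private pair. The statement about $c$ follows from (\ref{EQ_IR}) applied to $a_1$.

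\medskip
\textit{Step 4: The profile has no stable partition.} Suppose that a partition $\mQ$ of $M$ is stable for $\pi$. Since no singleton blocks, each $j\in M$ receives at least $\pi_j(0)$. Hence, no component is wasteful. In particular, each $i^*$ is alone or in the private pair of $i$.

Every $i\in A$ receives at least $y_i-3\varepsilon$. Otherwise her private pair is not a component, so $i^*$ is alone, and $\{i,i^*\}$ blocks by (\ref{EQ_IR}). By (\ref{EQ_SUB}), no proper subset of any $C_l$ is therefore a component. Consequently, each member of $A$ is in a ring coalition or in her private pair, and $c$ is in a ring coalition or alone.

Suppose that neither $D_r$ nor $D_{r+1}$ belongs to $\mQ$. Then the component of each member of $D_r$ is $D_{r-1}$, a private pair, or $\{c\}$. By (R1) and (R2), $D_r$ blocks $\mQ$, which is impossible. Since $D_r$ and $D_{r+1}$ intersect, it follows that exactly one of them belongs to $\mQ$, for every $r$. This cannot happen on a ring of odd length. We have contradicted Step 1, so $\to$ has no cycle.

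\medskip
\textit{Step 5: Construction of the ladder.} The transitive closure of $\to$ is a strict partial order on $V$. Every strict partial order extends to a strict linear order (Szpilrajn, 1930). Let $<$ be such an extension. For $\pi\in V$ and $p\in\mR[q]$, define
\[
h_\pi(p)=\sup\{x_j(\rho)\mid \rho\in V,\ \rho\leq\pi,\ j\text{ is a player of }\rho,\ \rho_j=p\},
\]
where $\sup\emptyset=-\infty$. If $\pi\leq\pi'$, then $h_\pi\leq h_{\pi'}$. Hence, $H=\{h_\pi\mid\pi\in V\}$ is a ladder.

Let $i$ be a player of $\pi\in V$. Taking $\rho=\pi$ shows that $h_\pi(\pi_i)\geq x_i(\pi)$. A strict inequality would give $\pi\to\rho$, and hence $\pi<\rho$, for some $\rho\leq\pi$. Therefore, $h_\pi(\pi_i)=x_i(\pi)$. The profile of a viable coalition in any game belongs to $V$, so $f$ follows $H$.
\end{proof}

We keep the notation $x(\pi)$ and $w^\pi$ in the remaining proofs.

\subsection*{Proof of Proposition \ref{PROP_SUBST}}
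\begin{proof}
By Theorem \ref{THM_MAIN}, the two payoff vectors are obtained by evaluating two comparable scales at the same types. One vector is therefore coordinatewise at least the other. By \CE, they have the same sum, so they are equal.
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_CLAIM}}
\begin{proof}
(i) By Proposition \ref{PROP_SCOPE}, $f$ satisfies \OA. Sufficiency then follows from Theorem \ref{THM_MAIN}. Conversely, let $f$ satisfy \ST, and let $H$ be a ladder that it follows. Define
\[
(\tau p)(q)=p(0)+2\Big(\int_0^1p-p(0)\Big)q.
\]
This polynomial has the same value at zero and the same integral as $p$, and it depends only on these two numbers.

Let $\pi$ be a viable profile on $C$. Obtain $\pi'$ by replacing each type $\pi_i$ with $\tau\pi_i$ and keeping the other polynomials. For every coalition $S\subseteq C$, this changes neither the subgame $w^\pi|_S$ nor the claims $\int_0^1\pi_i-\Sh_i(S,w^\pi|_S)$ of its members. Since $f$ is claim-based, $x(\pi'|_S)=x(\pi|_S)$ for every $S$. Thus, $\pi'$ is viable. It is the profile of $C$ in some game, so there is $h\in H$ with
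\[
x_i(\pi)=x_i(\pi')=h(\tau\pi_i)\quad\text{for all }i\in C.
\]
Hence, $f$ follows the ladder $\{h\circ\tau\mid h\in H\}$. This ladder has the required form because $p_i^v(0)=v(\{i\})$ and $\int_0^1p_i^v=\AD_i+\omega_i^*$.

(ii) For every game $(N',w)$ and $S\subseteq N'$, the dividend formula gives
\begin{equation}\label{EQ_SH}
\sum_{i\in S}\Sh_i(N',w)-w(S)=\sum_{T\not\subseteq S}\frac{|T\cap S|}{|T|}\lambda^w_T.
\end{equation}
Put $s_i=\Sh_i(N,v)$, and choose $\eta$ with $0<\eta<s_i-v(\{i\})$ for all $i\in C$. Take a player $j\notin C$, put $N'=C\cup\{j\}$, and define
\[
w=\sum_{i\in C}v(\{i\})\,u_{\{i\}}+\sum_{i\in C}2\big(s_i-v(\{i\})-\eta\big)u_{\{i,j\}}+|N'|\,\eta\,u_{N'}.
\]
Then $w(\{i\})=v(\{i\})$ and $\Sh_i(N',w)=s_i$ for all $i\in C$. For $\emptyset\neq S\subsetneq N'$, the right-hand side of (\ref{EQ_SH}) is at least $|S|\eta>0$. By (\ref{EQ_CORE}), $N'$ is viable in $(N',w)$.

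The ladder in part i therefore contains a scale that assigns $s_i$ to $p_i^w$, and hence to $p_i^v$, for every $i\in C$. This scale is comparable with the one used by $C$ in $(N,v)$. Thus, the numbers $f_i^C(N,v)-s_i$ are all nonnegative or all nonpositive. By \CE, their sum is $-\sum_{i\in C}\omega_i^*$. If this sum is nonzero, dividing each number by it gives $\theta_i$. If it is zero, all the numbers vanish, and we may take $\theta_i=1/|C|$.
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_DEPTH}}
\begin{proof}
(i) Repeat the proof of Proposition \ref{PROP_CLAIM}(i), now letting $\tau p$ consist of the terms of $p$ of degree at most $k$. The profiles $\pi|_S$ and $\pi'|_S$ agree modulo $q^{k+1}$, so depth $k$ again gives $x(\pi'|_S)=x(\pi|_S)$. The coefficients of $\tau p_i^v$ are the totals in the statement.

(ii) If $f$ coincides with equal surplus division in viable coalitions, it follows the ladder $h_t(p)=p(0)+t$ and satisfies \ST. Conversely, let $f$ satisfy \ST, and let $C$ be viable in $(N,v)$. Put $v'=v-\sum_{i\in N}v(\{i\})u_{\{i\}}$. By \TC, $C$ is viable in $(N,v')$. All stand-alone worths in $v'$ are zero, so part i and \CE give $f_i^C(N,v')=v'(C)/|C|$. By \TC,
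\[
f_i^C(N,v)=v(\{i\})+\frac1{|C|}\Big(v(C)-\sum_{j\in C}v(\{j\})\Big).
\]

(iii) The sets $N\setminus\{1\}$ and $N\setminus\{2\}$ intersect and cover $N$. Hence, every coalition $S\subsetneq N$ meets one of them without containing it. By (\ref{EQ_SH}), the Shapley value gives every such $S$ strictly more than $v(S)$. The nucleolus minimizes the largest excess of a proper coalition over all imputations, so it has the same property.

If $f(N,v,\{N\})$ were either vector, $N$ would be viable by (\ref{EQ_CORE}). All totals in part i vanish for every player, so each player would receive $v(N)/n=(n+1)/n$. The coalition $N\setminus\{1\}$ would then receive $(n^2-1)/n<n=v(N\setminus\{1\})$, a contradiction.
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_ADD}}
\begin{proof}
(a)$\Rightarrow$(b). Adding null players does not change the profile of a coalition. Any two profiles on $C$ can therefore be realized on a common player set, and \ADD gives $x(\pi+\pi')=x(\pi)+x(\pi')$.

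Let $|C|\geq2$. By \CE and \AN, the profile with the constant $t$ at $C$ and zero elsewhere pays $t/|C|$ to each member. Thus, adding $t$ to $\pi_C$ raises every coordinate of $x(\pi)$ by $t/|C|$. It changes neither the types nor the restrictions of $\pi$ to proper subsets. For all large $t$, the resulting profile is viable.

Fix a profile $\pi$ on $C$ and distinct $i,j\in C$. Let $\rho$ be the profile on $\{i,j\}$ with $(\rho_i,\rho_j,\rho_{\{i,j\}})=(\pi_i,\pi_j,0)$. Add constants to $\pi_C$ and to $\rho_{\{i,j\}}$ so that the payoffs of $i$ and $j$ have the same sum in the two profiles. Take this sum so large that both profiles are viable. By Theorem \ref{THM_MAIN}, they pay according to comparable scales. Hence, each of $i$ and $j$ receives the same payoff in both. The added constants do not affect payoff differences, so
\[
x_i(\pi)-x_j(\pi)=x_i(\rho)-x_j(\rho).
\]

Let $\ell(p)$ be the first player's payoff minus the second player's payoff in the two-player profile $(p,0,0)$. This function is additive, and by \AN it does not depend on the names of the players. Since $\rho=(\pi_i,0,0)+(0,\pi_j,0)$, we obtain $x_i(\pi)-x_j(\pi)=\ell(\pi_i)-\ell(\pi_j)$. Together with \CE, this gives (b). For singletons, (b) is just \CE.

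(b)$\Rightarrow$(c). Whenever $i$ and $j$ share a component, their payoff difference is $\ell(p_i^v)-\ell(p_j^v)$, which does not depend on the coalition structure.

(c)$\Rightarrow$(a). This is the argument of Casajus (2009). By \SP, $f_i^C(N,v)=f_i^N(N,v)+t_C$ for some number $t_C$ and all $i\in C$. Ranking coalitions by $t_C$ gives (\ref{EQ_RANK}), and hence a stable coalition structure.

Finally, let $f$ satisfy \ST and \GN. In the grand coalition, \CE, \AN, and \GN determine the payoffs for each $\lambda u_T$, and \ADD then gives $f^N(N,v)=\Sh(N,v)$. By \SP, $f_i^C(N,v)=\Sh_i(N,v)+t_C$, and \CE yields $f=\chi$. Conversely, $\chi$ satisfies \GN and has the form (b) with $\ell(p)=\int_0^1p$.
\end{proof}

\section{Independence of Axioms}\label{SEC_INDEP}

Proposition \ref{PROP_ADD} characterizes the $\chi$-value by \CE, \AN, \OA, \ADD, \GN, and \ST. Each value below is component independent and satisfies all of these axioms except the one named. The first two also show that neither \AN nor \OA can be omitted from Theorem \ref{THM_MAIN}.

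\begin{itemize}
\item Violating \AN. Fix positive weights $(\beta_i)_{i\in\mU}$, not all equal. Following Casajus and Tuti\'c (2013), let
\[
f_i^C=\Sh_i+\beta_it_C,\qquad t_C=\frac{v(C)-\sum_{j\in C}\Sh_j}{\sum_{j\in C}\beta_j}.
\]
Ranking by $t_C$ gives (\ref{EQ_RANK}), so \ST holds. If $\beta_i\neq\beta_j$, the profile $(0,0,1)$ on $\{i,j\}$ is viable and pays equal types unequally. Hence, $f$ follows no ladder.

\item Violating \OA. Use the Shapley value if $\mP=\{N\}$ and equal surplus division otherwise. This adapts Example 2 of Alcalde-Unzu et al.\ (2024). For $|N|\geq2$, choosing proper coalitions successively by surplus per member gives a partition that no proper coalition blocks. Either this partition is stable, or $N$ blocks it and $\{N\}$ is stable.

In $u_{\{1,2,3\}}+u_{\{1,2\}}$, the coalition $\{1,2,3\}$ pays $(5/6,5/6,1/3)$ if it is the whole player set, and $(2/3,2/3,2/3)$ after a null player is added. It is viable in both games by (\ref{EQ_CORE}), and the types are the same. Hence, this value follows no ladder.

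\item Violating \CE. Assign zero to every player.

\item Violating \ADD. Use the formula in the first example with $\beta_i=1+\Sh_i(N,v)^2$. This value satisfies the other five axioms. It differs from $\chi$ in the component $\{1,2\}$ of $u_{\{1,3\}}$, so it is not additive by Proposition \ref{PROP_ADD}.

\item Violating \GN. Use equal surplus division, $\chi^0$.

\item Violating \ST. Use the AD-value.
\end{itemize}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abe, T. (2021). Stability and values for games with coalition structures. \textit{Economics Letters} 200.
\item Abe, T. (2026). How outside options are incorporated into payoff distributions. arXiv:2609.00799.
\item Alcalde-Unzu, J., Gallo, O., Inarra, E., and Moreno-Ternero, J.\,D. (2024). Solidarity to achieve stability. \textit{European Journal of Operational Research} 315. arXiv:2302.07618.
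\item Aumann, R.\,J., and Dr\`eze, J.\,H. (1974). Cooperative games with coalition structures. \textit{International Journal of Game Theory} 3, 217--237.
\item Banerjee, S., Konishi, H., and S\"onmez, T. (2001). Core in a simple coalition formation game. \textit{Social Choice and Welfare} 18, 135--153.
\item Casajus, A. (2009). Outside options, component efficiency, and stability. \textit{Games and Economic Behavior} 65, 49--61.
\item Casajus, A., and La Mura, P. (2024). Null players, outside options, and stability: The conditional Shapley value. \textit{Journal of Mathematical Economics} 110.
\item Casajus, A., and Tuti\'c, A. (2013). Nash bargaining, Shapley threats, and outside options. \textit{Mathematical Social Sciences} 66, 262--267.
\item Farrell, J., and Scotchmer, S. (1988). Partnerships. \textit{Quarterly Journal of Economics} 103, 279--297.
\item Gale, D., and Shapley, L.\,S. (1962). College admissions and the stability of marriage. \textit{American Mathematical Monthly} 69, 9--15.
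\item Gallo, O., and Inarra, E. (2018). Rationing rules and stable coalition structures. \textit{Theoretical Economics} 13, 933--950.
\item Owen, G. (1972). Multilinear extensions of games. \textit{Management Science} 18, 64--79.
\item Pycia, M. (2012). Stability and preference alignment in matching and coalition formation. \textit{Econometrica} 80, 323--362.
\item Szpilrajn, E. (1930). Sur l'extension de l'ordre partiel. \textit{Fundamenta Mathematicae} 16, 386--389.
\item Tuti\'c, A. (2010). The Aumann-Dr\`eze value, the Wiese value, and stability: A note. \textit{International Game Theory Review} 12, 189--195.
\item Wiese, H. (2007). Measuring the power of parties within government coalitions. \textit{International Game Theory Review} 9, 307--322.
\item Young, H.\,P. (1987). On dividing an amount according to individual claims or liabilities. \textit{Mathematics of Operations Research} 12, 398--414.
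\end{list}

\end{document}
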